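# How the Generalization of Stable Minima Depends on Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard account of generalization says that SGD can only settle at minima flat enough to be stable, and that flat minima generalize. In low-rank matrix sensing, the second claim is a theorem when flatness means the trace of the Hessian. It has remained open for the flatness that stability actually enforces, which for full-batch training is the top eigenvalue. We resolve this for linear networks of any depth, trained on $n$ Gaussian measurements of a $d\times d$ matrix with $d\ll n\ll d^2$. For two layers, the most stable minimum recovers the target exactly below an explicit batch size, which is of order $d$ and independent of $n$. Above it, that minimum clips the top singular values of the target, and we find its error with the sharp constant. At every depth we find the batch size beyond which it learns nothing. In particular, the minimum of least sharpness is asymptotically no better than the zero predictor.

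## 1 Introduction

Overparameterized networks have many global minima, and the curvature of the loss decides which of them an optimizer can stay at (Wu et al., 2018; Ma and Ying, 2021; Mulayoff and Michaeli, 2024). This is a common explanation for the poorer generalization of large batches (Keskar et al., 2017). Matrix sensing is one of the few models in which flatness is known to imply recovery. Minima of least Hessian *trace* recover a low-rank target exactly with two layers (Ding et al., 2024) and approximately with more (Gatmiry et al., 2023). However, the stability of full-batch training is set by the *top eigenvalue*, which Ding et al. mention and leave aside. The stability of mini-batch training is set by neither quantity alone.

The closest earlier results concern diagonal linear networks. Wu and Su (2023) bound the test error of minima that are stable at batch size one, and show that full-batch stability controls only an $\ell_\infty$ norm. Even et al. (2023) describe the same contrast heuristically and numerically, while Nacson et al. (2022) prove a benefit of large full-batch steps under other data assumptions. For linear networks in regression the least sharpness is known exactly (Mulayoff and Michaeli, 2020; Fang et al., 2026), but there it selects a factorization and not a predictor. To our knowledge, no earlier work determines the error of the most stable minimum as a function of batch size.

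Our starting point is the observation of Singh et al. (2026) that, for isotropic data, the tangent kernel of a linear network gives its entire Hessian-spectrum in terms of the singular values of the layers. They use it to show that sharpness is set by the dominant mode of the labels. We insert the whole spectrum into the stability condition of SGD, and then optimize over the learnt function as well as over its factorization.

## 2 Setup

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm. The notation $a\ll b$ means $a/b\to0$.

The target $M_\star\in\mathbb R^{d\times d}$ has non-zero singular values $\sigma_1\ge\dots\ge\sigma_r$, and the labels are $y_i=\langle A_i,M_\star\rangle$ for $i\le n$. A network $\theta=(W_1,\dots,W_L)$ of depth $L\ge2$ computes $M=W_L\cdots W_1$ and has loss

$$\mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n\big(\langle A_i,M\rangle-y_i\big)^2 .$$

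Its hidden widths are arbitrary, but at least $d$. An *interpolant* is a network with zero loss. We put $\alpha=2-2/L$.

**Assumption 1.** The $A_i$ have independent $\mathcal N(0,1)$ entries. The numbers $L,r,\sigma_1,\dots,\sigma_r$ are fixed, $d\to\infty$, and $d\ll n\ll d^2$.

This assumption is in force throughout. There are enough samples to identify a low-rank matrix, and too few for interpolation alone to do so. The test loss is $\frac12\|M-M_\star\|_F^2$. All asymptotic statements hold with probability tending to one (w.h.p.), uniformly over the networks concerned.

### 2.1 Stability and the Hessian-spectrum

Let $g_i=\nabla_\theta\langle A_i,M\rangle$ and $H=\frac1n\sum_ig_ig_i^\top$. At an interpolant, $H$ is the Hessian, and SGD with step size $\eta$ and batch size $B$ linearizes to

$$e_{t+1}=(I-\eta H_{\mathcal B_t})e_t,\qquad H_{\mathcal B}=\frac1B\sum_{i\in\mathcal B}g_ig_i^\top .$$

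The batches $\mathcal B_t$ are independent, uniformly random $B$-element subsets of the samples. The interpolant is *stable* if $\mathbb E|e_t|^2$ stays bounded for every $e_0$. This holds exactly when $\eta\le2/\lambda_B$, for a number $\lambda_B(\theta)$ (Mulayoff and Michaeli, 2024; see Lemma 4). For $B=n$ it is the usual sharpness $\|H\|$.

An interpolant is **$B$-flattest** if it minimizes $\lambda_B$ among all interpolants. These are the last minima to remain stable as the step size grows. They exist w.h.p. (Lemma 8), and we denote the minimal value by $\lambda_B^{\min}$.

Let $S_\ell=W_L\cdots W_{\ell+1}$ and $P_\ell=W_{\ell-1}\cdots W_1$, and let $J$ be the Jacobian of $\theta\mapsto M$. Then $\langle g_i,g_j\rangle=\langle A_i,KA_j\rangle$, where

$$K=JJ^*=\sum_{\ell=1}^LS_\ell S_\ell^\top\otimes P_\ell^\top P_\ell ,\qquad (S\otimes P)X:=SXP .$$

This is the kernel that Singh et al. (2026) diagonalize. For arbitrary two-layer networks and for balanced deep networks, respectively, its eigenvalues are

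$$\sigma_i^2(W_2)+\sigma_j^2(W_1)\qquad\text{and}\qquad\sum_{\ell=1}^L\sigma_i(M)^{2(L-\ell)/L}\sigma_j(M)^{2(\ell-1)/L}.\tag{1}$$

Here $i,j\le d$, zero singular values are included, and $0^0=1$.

### 2.2 Shallow Networks

Let $M_\tau$ be $M_\star$ with each $\sigma_j$ replaced by $\min\{\sigma_j,\tau\}$. For $\beta>0$, let $\tau(\beta)\in(0,\sigma_1)$ be the unique solution of

$$\|M_\star-M_\tau\|_F=\beta\tau .$$

**Theorem 1.** *Let $L=2$ and*

$$B_c=2d\sum_{j=1}^r\frac{\sigma_j}{2\sigma_1-\sigma_j}.$$

*(a) If $\limsup B/B_c<1$, then w.h.p. every $B$-flattest interpolant has $M=M_\star$.*

*(b) If $\liminf B/B_c>1$ and $B\ll n$, put $\beta=2(B-B_c)/\sqrt{nd}$ and $\tau=\tau(\beta)$. Then every $B$-flattest interpolant satisfies*

$$\|M-M_\tau\|_F=o(\beta\tau),\qquad\text{and hence}\qquad\|M-M_\star\|_F=(1+o(1))\,\beta\tau .\tag{2}$$

For a rank-one target, the threshold is $B_c=2d$. Above it, the relative error is asymptotic to

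$$\frac{2(B-2d)}{2(B-2d)+\sqrt{nd}} .$$

The spectrum (1) explains the threshold. At a balanced factorization of $M_\star$, the kernel has $r^2$ eigenvalues $\sigma_i+\sigma_j$, and each $\sigma_j$ occurs a further $2(d-r)$ times. The second group makes batch noise unstable once $2/\eta$ falls below the root $s$ of $2d\sum_j\sigma_j/(s-\sigma_j)=B$. This root meets the top eigenvalue $2\sigma_1$ at $B=B_c$.

Below $B_c$, batch noise is the binding constraint, and every additional neuron tightens it. Above $B_c$, it has slack. The network then gains stability by shrinking its top mode and memorizing the residual with many weak neurons.

## 3 Deep Networks

The clipping law holds at any depth. Balancedness is not assumed.

**Theorem 2.** *Let $L\ge2$ and $d\ll B\ll n$. Put*

$$\beta=\frac{2B}{\sqrt{nd}}\Big(\frac{d^2}{B}\Big)^{\frac{L-2}{2L-2}},\qquad\tau=\tau(\beta).$$

*Then $\lambda_B^{\min}=(1+o(1))L\tau^{\alpha}$, and every $B$-flattest interpolant satisfies (2).*

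The next result allows any batch size and locates the passage from learning everything to learning nothing.

**Theorem 3.** *Let $L\ge2$, $1\le B\le n$, and*

$$B_*=\frac nd\,\min\Big\{\Big(\frac{d^3}n\Big)^{1/L},\Big(\frac nd\Big)^{1/(L-2)}\Big\},$$

*where the second term is omitted for $L=2$. Every $B$-flattest interpolant satisfies the following.*

*(a) If $B+\log n\ll B_*$, then $\|M-M_\star\|_F=o(1)$.*

*(b) If $B\gg B_*$, then $\|M\|=o(1)$, and hence $\|M-M_\star\|_F\ge\|M_\star\|_F-o(1)$.*

Since $B_*\le\sqrt{nd}\ll n$, part (b) includes full-batch training. Thus the recovery theorems of Ding et al. (2024) and Gatmiry et al. (2023) fail completely when the trace is replaced by the top eigenvalue.

## 4 Dependence on Data and Hyperparameters

**Dependence on dataset size.** For two layers, more data does not raise the threshold $B_c$ for exact recovery. It does raise the threshold $B_*=\sqrt{nd}$ for approximate recovery. A batch that is a fixed fraction of the dataset exceeds both.

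**Dependence on the target.** We have $2d\le B_c\le2dr$. The upper end is attained when all $\sigma_j$ are equal, and the lower end is approached when one mode dominates. A dominant mode, which sets the sharpness in Singh et al. (2026), therefore also lowers the batch size at which recovery stops being exact. It is the first mode to be clipped.

**Dependence on depth.** The parameter $\beta$ in Theorem 2 increases with $L$, and so does the error. The scale $B_*$ decreases from $\sqrt{nd}$ towards $n/d$.

**Dependence on step size.** By Lemma 8(a), every interpolant that is stable at step size $\eta$ has $\|M\|^\alpha\le(2+o(1))/(L\eta)$. By (5) below, full-batch stable interpolants exist for all $\eta\le c\sqrt{n/d}$. So throughout the range $1\ll\eta\le c\sqrt{n/d}$ there are stable global minima, and none of them asymptotically beats the zero predictor.

**Limitations.** These results identify the most stable minima. They do not show that nonlinear SGD converges to them. Theorem 1 does not cover $B/B_c\to1$. For $L\ge3$ and $B=O(d)$, we obtain the order of the transition but not the sharp error.

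## Appendix A: Omitted Proofs

By rotation invariance, take $M_\star=\operatorname{diag}(\sigma_1,\dots,\sigma_r,0,\dots,0)$. Blocks refer to the splitting $\mathbb R^r\oplus\mathbb R^{d-r}$. Let $A_i'$ be the lower-right block of $A_i$. Let $\mathbb T$ be the space of matrices whose lower-right block vanishes, so that its elements have rank at most $2r$. We write

$$\mathcal AX=(\langle A_i,X\rangle)_{i\le n},\qquad E=M-M_\star,\qquad\nu(M)=\sum_{j>r}\sigma_j(M),\qquad q=\frac{n-B}{B(n-1)} .$$

Note that $q\le1/B$, and that $q=(1-o(1))/B$ when $B\ll n$. The constants $c,C>0$ may depend on $L$, on the $\sigma_j$, on the margin between $B/B_c$ and $1$, and on $\varepsilon$ when one has been fixed.

### A.1 Deterministic tools

For a symmetric matrix $\Sigma$, put $X(\Sigma)=(g_i^\top\Sigma g_j)_{i,j\le n}$. Define the squared norm

$$Q(X)=\frac{1-q}{n^2}\|X\|_F^2+\frac qn\sum_iX_{ii}^2 .$$

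Part (a) below restates the criterion of Mulayoff and Michaeli (2024). The trace bound in (c) appears for $B=1$ in Wu and Su (2023). Parts (d) and (e) are finite-sample forms of conditions known for Gaussian and high-dimensional data (Feuer and Weinstein, 1985; Agarwala and Pennington, 2024).

**Lemma 4.** *Let $g_1,\dots,g_n$ be any vectors, not all zero.*

*(a) $\lambda_B$ is the least $s$ such that $Q(X(\Sigma))\le s\operatorname{Tr}(H\Sigma^2)$ for all symmetric $\Sigma$. Equality holds at some non-zero $\Sigma\succeq0$ supported on the range of $H$.*

*(b) $\lambda_B$ depends only on the Gram matrix of the $g_i$, and is non-decreasing in it for the order $\preceq$.*

*(c) $\max\{\|H\|,\operatorname{Tr}H/B\}\le\lambda_B\le\|H\|+\max_i|g_i|^2/B$.*

*(d) If $s>\|H\|$ and $g_i^\top(s-H)^{-1}g_i\le B$ for all $i$, then $\lambda_B\le s$.*

*(e) If $B<n$, then $q\operatorname{Tr}[H(\lambda_B-(1-q)H)^{-1}]\le1$.*

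*Proof.* (a) Counting pairs in a batch gives

$$\mathbb E\,H_{\mathcal B}\Sigma H_{\mathcal B}=(1-q)H\Sigma H+\frac qn\sum_i(g_i^\top\Sigma g_i)\,g_ig_i^\top .$$

Second moments evolve by the self-adjoint map $\mathcal T\Sigma=\mathbb E(I-\eta H_{\mathcal B})\Sigma(I-\eta H_{\mathcal B})$, so stability means $\|\mathcal T\|\le1$. For symmetric $Y$, expansion in an eigenbasis of $\Sigma$ gives $|\operatorname{Tr}(Y\Sigma Y\Sigma)|\le\operatorname{Tr}(Y|\Sigma|Y|\Sigma|)$, where $|\Sigma|=(\Sigma^2)^{1/2}$. Hence $\|\mathcal T\|$ is the top eigenvalue of $\mathcal T$. The criterion follows from

$$\langle\Sigma,\mathcal T\Sigma\rangle-\|\Sigma\|_F^2=\eta^2Q(X(\Sigma))-2\eta\operatorname{Tr}(H\Sigma^2).$$

The ratio $Q/\operatorname{Tr}(H\Sigma^2)$ does not decrease when $\Sigma$ is compressed to the range of $H$, or replaced by $|\Sigma|$. Compactness then gives the maximizer.

(b) If vectors $g_i'$ have a smaller Gram matrix, then $g_i'=\Omega g_i$ for a contraction $\Omega$. Given $\Sigma'$, put $\Sigma=\Omega^\top\Sigma'\Omega$. This yields the same $X$, and $|\Sigma g_i|\le|\Sigma'g_i'|$. Now use $\operatorname{Tr}(H\Sigma^2)=\frac1n\sum_i|\Sigma g_i|^2$.

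(c) For the lower bounds, test with the projection on a top eigenvector of $H$, and with $\Sigma=I$. For the latter, use $Q(X)\ge\frac1{Bn}\sum_iX_{ii}^2$. The upper bound follows from

$$n^{-2}\|X(\Sigma)\|_F^2\le\|H\|\operatorname{Tr}(H\Sigma^2),\qquad X(\Sigma)_{ii}^2\le|g_i|^2|\Sigma g_i|^2 .\tag{3}$$

(d) Take $Z=(s-H)^{-1}\succ0$ and $\eta=2/s$. Then $\mathcal TZ-Z\preceq\eta^2(-sHZ+HZH+H)=0$. Since $\mathcal T$ preserves $\preceq$, all second moments stay bounded.

(e) Test with $Z=(\lambda_B-(1-q)H)^{-1}$. By Cauchy–Schwarz,

$$(1-q)\operatorname{Tr}(H^2Z^2)+q(\operatorname{Tr}HZ)^2\le\lambda_B\operatorname{Tr}(HZ^2).$$

This rearranges to $q(\operatorname{Tr}HZ)^2\le\operatorname{Tr}HZ$. ∎

**Lemma 5.** *Let $M\neq0$.*

*(a) If $M=UV^\top$, there is a matrix $\Omega$ with $\operatorname{rank}M$ orthonormal columns such that $M=(U\Omega)(V\Omega)^\top$.*

*(b) Let $M=U_\ell V_\ell^\top$ for $1\le\ell<L$, with any inner dimensions. Then some network with product $M$ has $S_\ell S_\ell^\top\preceq U_\ell U_\ell^\top$ and $P_{\ell+1}^\top P_{\ell+1}\preceq V_\ell V_\ell^\top$ for all $\ell<L$.*

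*Proof.* (a) Restrict the inner space to the range of $V^\top$, and then to the row space of the restricted $U$. Both factors now have full column rank, and the product is unchanged.

(b) Apply (a) to each factorization, which can only decrease $U_\ell U_\ell^\top$ and $V_\ell V_\ell^\top$. Then $U_\ell=UT_\ell^{-1}$ and $V_\ell^\top=T_\ell V^\top$ for one full-rank factorization $M=UV^\top$ and invertible $T_\ell$. Take $W_1=T_1V^\top$, $W_\ell=T_\ell T_{\ell-1}^{-1}$ and $W_L=UT_{L-1}^{-1}$, padded with zeros. ∎

### A.2 Gaussian estimates

**Lemma 6.** *There is $\delta=C\sqrt{d/n}$ such that the following hold w.h.p.*

*(a) $|\frac1n\langle\mathcal AX,\mathcal AY\rangle-\langle X,Y\rangle|\le\delta\|X\|_F\|Y\|_F$ for all $X,Y$ of rank at most $\max\{2r,L\}$.*

*(b) Every interpolant has $\|E\|_F\le(2+o(1))\sqrt{d/n}\;\nu(M)$.*

*(c) $\max_i\|A_i\|\le3\sqrt d$ and $\|\mathcal A\|\le2d$.*

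*(d) For every $b\in\mathbb R^n$ there is $N$, supported on the lower-right block, with $\mathcal AN=b$ and $\|N\|\le C|b|d^{-3/2}$.*

*(e) Let $a_i$ be the projection of $A_i$ on $\mathbb T$. Every symmetric operator $Y$ on $\mathbb T$ satisfies*

$$\frac1n\sum_i\big(\langle a_i,Ya_i\rangle-\operatorname{Tr}Y\big)^2\le o(d)\,\|Y\|_F^2 .$$

*Proof.* Part (c) is the standard bound on the norm of a Gaussian matrix.

For a closed subset of the unit sphere with Gaussian width $w$, Gordon (1988) gives $\mathbb E\min|\mathcal AX|\ge\sqrt n-1-w$ and $\mathbb E\max|\mathcal AX|\le\sqrt n+w$. The set $\{\|X\|_F=1,\ \|X\|_*\le\mu\}$ has width at most $2\mu\sqrt d$. By Gaussian concentration, w.h.p. every $X$ in it satisfies

$$\big||\mathcal AX|-\sqrt n\big|\le(2\mu+1)\sqrt d .$$

A constant $\mu$ and polarization give (a).

For (b), take $\mu=\frac12\sqrt{n/d}-1$. The set then misses $\ker\mathcal A$, so $\|E\|_*\ge\mu\|E\|_F$. Weyl's inequality $\sigma_{j+r}(E)\le\sigma_j(M)$ gives $\|E\|_*\le\sqrt{2r}\|E\|_F+\nu(M)$, and (b) follows.

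For (d), fix a unit vector $z$. The variable $\|\sum_iz_iA_i'\|_*$ is $\sqrt d$-Lipschitz in the Gaussian entries. Its mean is at least $cd^{3/2}$, because $\|G\|_*\ge\|G\|_F^2/\|G\|$ for every matrix $G\ne0$. It is therefore within 10% of its mean with probability at least $1-2e^{-cd^2}$. A union bound over a $\frac14$-net of size $9^n$ gives $\|\sum_iz_iA_i'\|_*\ge cd^{3/2}|z|$ for all $z$. The left side is the support function of the image under $\mathcal A$ of the spectral unit ball of the block. So that image contains a ball of radius $cd^{3/2}$.

For (e), it suffices to show that the Gram matrix $\Gamma$ of the operators $a_ia_i^\top-I$ has norm $o(nd)$. Its diagonal entries are $O(d^2)=o(nd)$ by (c). For its off-diagonal part $\Gamma_0$, expand $\mathbb E\operatorname{Tr}\Gamma_0^4$ over closed walks of length four.

The operators are independent and centered. Their covariance is $2I$ on the space of symmetric operators, which has dimension $O(d^2)$. So a walk with four distinct indices contributes $\operatorname{Tr}(2I)^4=O(d^2)$. Each of the other $O(n^3)$ walks contributes at most $\mathbb E\Gamma_{12}^4\le C\,\mathbb E\|a_2a_2^\top-I\|_F^4=O(d^4)$. The total is $o(n^4d^4)$, and Markov's inequality finishes the proof. ∎

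The next lemma turns the spectrum of a kernel into an upper bound on $\lambda_B$. It allows the kernel to depend on one linear combination of the measurements.

**Lemma 7.** *Let $B\ll n$, $\bar K\succeq0$, $s>\|\bar K\|$ and $R=\bar K(s-\bar K)^{-1}$. Suppose that $A_i=\tilde A_i+z_iF$, where $|z|=1$ and the $\tilde A_i$ are i.i.d. standard Gaussian matrices independent of $R$. Suppose also that w.h.p.*

$$\operatorname{Tr}R\le(1-c)B,\qquad\|R\|\ll\min\Big\{\frac B{\log n},\frac nB\Big\},\qquad\|R^{1/2}F\|_F^2=O(B),\qquad\max_i|z_i|=o(1).$$

*Then w.h.p. every interpolant with $K\preceq\bar K$ has $\lambda_B\le s$.*

*Proof.* Write $h_i=R^{1/2}A_i=\tilde h_i+z_iw$, where $\tilde h_i\sim\mathcal N(0,R)$ given $R$, and $w=R^{1/2}F$. Gaussian concentration gives $\max_i|\tilde h_i|\le\sqrt{\operatorname{Tr}R}+2\sqrt{\|R\|\log n}$. Hence $\max_i|h_i|^2\le(1-c/2)B$.

By Koltchinskii and Lounici (2017),

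$$\mathbb E\Big\|\frac1n\sum_i\tilde h_i\tilde h_i^\top-R\Big\|\le C\Big(\sqrt{\frac{\|R\|\operatorname{Tr}R}n}+\frac{\operatorname{Tr}R}n\Big)=o(1).$$

Replacing $\tilde h_i$ by $h_i$ changes the sample covariance by at most $2|w|\sqrt{(\|R\|+1)/n}+|w|^2/n=o(1)$.

Let $\bar g_i=\bar K^{1/2}A_i=(s-\bar K)^{1/2}h_i$ and $\bar H=\frac1n\sum_i\bar g_i\bar g_i^\top$. Then

$$s-\bar H=(s-\bar K)^{1/2}\Big(I+R-\frac1n\sum_ih_ih_i^\top\Big)(s-\bar K)^{1/2}\succeq(1-o(1))(s-\bar K).$$

So $\bar g_i^\top(s-\bar H)^{-1}\bar g_i\le(1+o(1))|h_i|^2\le B$. Apply Lemma 4(d) and then Lemma 4(b). ∎

### A.3 Lower bounds for all networks

Put $\Lambda(x)=\max\{x,\ d^{2/L}x^{1-2/L}\}$. The AM–GM arguments in (a) and (b) below follow Mulayoff and Michaeli (2020) and Gatmiry et al. (2023), respectively.

**Lemma 8.** *W.h.p., $B$-flattest interpolants exist, and the following hold for all networks.*

*(a) $\|H\|\ge(1-\delta)L\|M\|^\alpha$.*

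*(b) $\operatorname{Tr}H\ge(1-\delta)\sum_\ell\|S_\ell\|_F^2\|P_\ell\|_F^2\ge(1-\delta)Ld^{2/L}\|M\|_*^\alpha$.*

*(c) $B\lambda_B\ge c\,\Lambda(B)\|M\|^\alpha$.*

*(d) If $L=2$, $B<n$, $\theta\neq0$ and $s\ge(1+1/d)\lambda_B/(1-\delta)$, then $s>\|M\|$ and*

$$\frac{|\theta|^2-2\|M\|_*}s+\frac{2\nu(M)}s+2\sum_{j\le r}\frac{\sigma_j(M)}{s-\sigma_j(M)}\le\frac1{qd}.\tag{4}$$

*All three terms on the left are non-negative.*

*Proof.* (a) Let $u,v$ be top singular vectors of $M$, and put $\kappa_\ell=|S_\ell^\top u|^2|P_\ell v|^2$. The direction $J^*(uv^\top)$ has squared norm $\sum_\ell\kappa_\ell$. Its image $K(uv^\top)$ under $J$ has rank at most $L$ and Frobenius norm at least $\sum_\ell\kappa_\ell$. Lemma 6(a) therefore gives $\|H\|\ge(1-\delta)\sum_\ell\kappa_\ell$. Since $S_\ell P_{\ell+1}=M$ and $P_1=S_L=I$, we have $\prod_\ell\kappa_\ell\ge\|M\|^{2(L-1)}$. Apply AM–GM.

(b) The Jacobian $J$ maps each coordinate direction to a matrix of rank at most one, so Lemma 6(a) gives the first inequality. The second follows from AM–GM and $\|S_\ell\|_F\|P_{\ell+1}\|_F\ge\|M\|_*$.

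(c) By (b), $\operatorname{Tr}H\ge(1-\delta)d(\kappa_1+\kappa_L)$. Lemma 4(c) and AM–GM give

$$2\lambda_B\ge\|H\|+\operatorname{Tr}H/B\ge(1-\delta)L(1+d/B)^{2/L}\|M\|^\alpha .$$

(d) Let $x$ range over the squared singular values of $W_1$ and $W_2$. Use the orthonormal basis of parameter space formed by $\Delta W_2=e_aw^\top$ and $\Delta W_1=w'e_a^\top$, where $a\le d$ and $w,w'$ run over eigenbases of $W_1W_1^\top$ and $W_2^\top W_2$. By Lemma 6(a), each $x$ yields $d$ diagonal entries of $H$ that are at least $(1-\delta)x$. By Lemma 4(c), $(1-\delta)x\le\lambda_B$ and $q(1-\delta)x\le\lambda_B/d$. In particular, $\|M\|\le\max x<s$.

The function $\phi(t)=t/(\lambda_B-(1-q)t)$ is convex and increasing on $[0,\|H\|]$. Lemma 4(e) and Jensen's inequality give

$$\frac1q\ge\operatorname{Tr}\phi(H)\ge d\sum_x\phi\big((1-\delta)x\big)\ge d\sum_x\frac x{s-x}=d\sum_{k\ge1}s^{-k}\sum_xx^k .$$

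We have $\sum_xx=|\theta|^2$. Hölder's inequality for Schatten norms gives $\sum_xx^k\ge2\sum_j\sigma_j(M)^k$ for all $k\ge1$. Summing the series proves (4).

For existence, take a minimizing sequence of interpolants. Along it, the products $\|S_\ell\|_F\|P_\ell\|_F$ are bounded by (b) and Lemma 4(c). The products $\|S_\ell\|_F\|P_{\ell+1}\|_F\ge\|M\|_F\ge|y|/\|\mathcal A\|$ are bounded below. Induction from $P_1=I$ bounds every $S_\ell$, and induction from $S_L=I$ bounds every $P_\ell$.

Pass to a subsequence on which these matrices converge. The vectors $g_i=(S_\ell^\top A_iP_\ell^\top)_\ell$ converge, and the inequality in Lemma 4(a) passes to the limit. Lemmas 5(b) and 4(b) turn the limiting factorizations into a minimizer. ∎

### A.4 Proof of Theorem 3

Put $\Lambda_*=d^{2/L}(n/d)^{1-1/L}$. Then $\Lambda(B_*)=\Lambda_*$. Moreover, $x\ll B_*$ implies $\Lambda(x)\ll\Lambda_*$, and $x\gg B_*$ implies $\Lambda(x)\gg\Lambda_*$.

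(a) Let $B'=B+\log n$ and $x=\min\{1,B'/d\}^{1/L}$. Start from the balanced diagonal factorization of $M_\star$. Multiply its first and last layers by $x^{1-L/2}$, and the others by $x$. This preserves the product. It multiplies the two outer summands of $K$ by $x^{L-2}$ and the inner ones by $x^{-2}$.

The range of $K$ lies in $\mathbb T$, so $\|H\|\le Cx^{-2}$ by Lemma 6(a). The inner layers see only the upper-left $r\times r$ block of $A_i$, so w.h.p. $\max_i|g_i|^2\le C(dx^{L-2}+x^{-2}\log n)$. Lemma 4(c) gives

$$B\lambda_B^{\min}\le C(B'x^{-2}+dx^{L-2})\le C\Lambda(B').$$

On the other hand, Lemmas 4(c), 8(b) and 6(b) give $B\lambda_B\ge c\Lambda_*\|E\|_F^\alpha$ for every interpolant. Hence $\|E\|_F^\alpha\le C\Lambda(B')/\Lambda_*=o(1)$.

(b) Lemma 6(d) provides $N$ with $\mathcal AN=y$ and $\|N\|\le C\sqrt n\,d^{-3/2}$. By (1), its balanced factorization has $\|K\|=L\|N\|^\alpha$. Lemmas 4(c) and 6(c) give

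$$B\lambda_B^{\min}\le Cd^2\|N\|^\alpha\le C\Lambda_*\le C\sqrt{nd}.\tag{5}$$

By Lemma 8(c), $\|M\|^\alpha\le C\Lambda_*/\Lambda(B)=o(1)$. The error bound follows from $|\langle M,M_\star\rangle|\le\|M\|\,\|M_\star\|_*$. ∎

### A.5 Proof of Theorems 1(b) and 2

Put $B_0=B_c$ for Theorem 1(b), and $B_0=0$ for Theorem 2. In both theorems,

$$\beta=2\sqrt{d/n}\,\big((B-B_0)d^{-2/L}\big)^{1/\alpha}\ge cB/\sqrt{nd},\qquad B-B_0\ge cB .$$

By passing to subsequences, we may assume one of two cases:

- **Case I:** $B\gg d$. Then $\delta\ll\beta$.
- **Case II:** $L=2$ and $B\asymp d$. Then $\beta\asymp\delta$.

Fix $\varepsilon\in(0,\frac12)$ and let $\tau'=\tau((1-\varepsilon)\beta)$. Then $\tau\le\tau'\le\tau/(1-\varepsilon)$, and in Case II also $\tau'\to\sigma_1$. The lower bound on $\beta$ lets us choose $\xi$ with

$$\max\{B/n,\ (\log n)/B\}\ll\xi\ll\min\{1,\beta\}.$$

Steps 1 and 2 prove that

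$$\lambda_B^{\min}\le s:=(1+\xi)L\tau'^\alpha .\tag{6}$$

**Step 1: memorizing the residual.** Let $b=\mathcal A(M_\star-M_{\tau'})$ and $z=b/|b|$. The vector $b$ is an isotropic Gaussian, independent of the blocks $A_i'$. So $|b|=(1+o(1))(1-\varepsilon)\beta\tau'\sqrt n$ and $\max_i|z_i|=o(1)$.

Let $G=\sum_iz_iA_i'$, and let $\tilde G$ be a fresh standard Gaussian matrix of the same size. Regard both as lower-right blocks, and set

$$\tilde A_i=A_i-z_i(G-\tilde G).$$

Conditionally on the entries outside that block, $G$ is standard Gaussian and independent of $(A_i'-z_iG)_i$. Hence the $\tilde A_i$ are i.i.d. standard Gaussian matrices, independent of $G$.

By the quarter-circle law, there is $k=\lceil cd\rceil$ such that w.h.p. $\sigma_k(G)\ge(2-\varepsilon)\sqrt d$. Let $U_0,V_0$ hold the top $k$ singular vectors of $G$, and define

$$N_0=\frac{|b|}{\langle G,U_0V_0^\top\rangle}\,U_0V_0^\top,\qquad\mu=\Big(1-\frac\varepsilon3\Big)\frac{\beta\tau'}2\sqrt{\frac nd}.$$

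Then $\|N_0\|\le\mu/k$. Since $\sum_iz_i\tilde A_i'=\tilde G$, we have $\mathcal AN_0=b+(I-zz^\top)\tilde{\mathcal A}N_0$. Also $\tilde{\mathcal A}(U_0V_0^\top)\sim\mathcal N(0,kI_n)$. Therefore $|\mathcal AN_0-b|\le2\sqrt{nk}\,\mu/k$.

By Lemma 6(d), there is $N_1$ in the lower-right block with $\mathcal A(N_0+N_1)=b$ and $\|N_1\|\le\omega\mu/k$, where $\omega=C\sqrt n/d=o(1)$. So the matrix $M_{\tau'}+N_0+N_1$ fits the data exactly.

**Step 2: the spectrum of a dominating kernel.** Put

$$\rho=(\mu/d)^{2/L},\qquad\Phi=\tfrac dk(U_0U_0^\top+\omega I),\qquad\Psi=\tfrac dk(V_0V_0^\top+\omega I).$$

Both $\Phi$ and $\Psi$ have norm $O(1)$ and trace at most $(1+o(1))d$. The formula for $\beta$ gives

$$d^2\rho^{L-1}=d^{2/L}\mu^\alpha\le(1-\varepsilon/3)(B-B_0)\tau'^\alpha .\tag{7}$$

In particular $\rho\ll\tau'^{2/L}$, because $B\ll d^2$.

Concatenating balanced two-factor decompositions of $N_0$ and $N_1$ gives $N_0+N_1=UV^\top$ with $UU^\top\preceq\rho^{L/2}\Phi$ and $VV^\top\preceq\rho^{L/2}\Psi$. For each $\ell<L$, rescale the two factors so that these bounds become $\rho^{L-\ell}\Phi$ and $\rho^\ell\Psi$. Factor the upper-left block $D=\operatorname{diag}(\min\{\sigma_j,\tau'\})$ as $D^{(L-\ell)/L}D^{\ell/L}$.

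Lemma 5(b) now gives an interpolant with $K\preceq\bar K=\sum_\ell\bar S_\ell\otimes\bar P_\ell$. Here $\bar S_L=\bar P_1=I$, and otherwise

$$\bar S_\ell=D^{2(L-\ell)/L}\oplus\rho^{L-\ell}\Phi,\qquad\bar P_\ell=D^{2(\ell-1)/L}\oplus\rho^{\ell-1}\Psi .$$

The kernel $\bar K$ depends on the data only through $G$. The $\bar S_\ell$ commute with each other, as do the $\bar P_\ell$. So, as in (1), the eigenvalues of the summands add. They fall into three groups.

| Block | Eigenvalues of $\bar K$ | Bound on the contribution to $\operatorname{Tr}R$ |
|---|---|---|
| Upper-left | $r^2$ values, at most $L\tau'^\alpha$ | $r^2/\xi=o(B)$ |
| Off-diagonal | $D_{jj}^\alpha+o(\tau'^\alpha)$, with $2(d-r)$ values for each $j$ | $2d\sum_j\frac{D_{jj}^\alpha}{L\tau'^\alpha-D_{jj}^\alpha}+o(d)$ |
| Lower-right | each $O(\rho^{L-1})$, with sum at most $(1+o(1))Ld^2\rho^{L-1}$ | $(1-\varepsilon/3+o(1))(B-B_0)$, by (7) |

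Here $R=\bar K(s-\bar K)^{-1}$. The middle contribution is $o(B)$ in Case I and $B_c+o(B)$ in Case II. Thus $\operatorname{Tr}R\le(1-c)B$ and $\|R\|\le1/\xi$. On the lower-right block, $R$ has norm $O(B/d^2)$, so $\|R^{1/2}(G-\tilde G)\|_F^2=O(B)$. Lemma 7 with $F=G-\tilde G$ proves (6).

**Step 3: two constraints on a flattest interpolant.** We show that every $B$-flattest interpolant has

$$\|E\|_F\le(1+o(1))\beta\tau',\qquad\|M\|\le\tau'+o(\beta\tau').\tag{8}$$

*Case I.* Lemmas 4(c) and 8(b), together with (6), give $\|M\|_*\le(1+o(1))\tau'(Bd^{-2/L})^{1/\alpha}$. Lemma 6(b) then gives the first bound. Lemma 8(a) gives $\|M\|\le\tau'(1+O(\xi+\delta))$. This is the second bound, since $\xi+\delta\ll\beta$.

*Case II.* The same trace argument gives $\|M\|_*=O(1)$ and $\|E\|_F=O(\delta)$. Apply (4) at the level $(1+1/d)s/(1-\delta)=2\sigma_1+o(1)$. It yields $\nu(M)\le\sigma_1(B-B_c)/d+o(1)$, and Lemma 6(b) gives the first bound.

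For the second bound we must refine Lemma 8(a). Let $u,v$ be top singular vectors of $M$, and put

$$X=uv^\top,\qquad Z=\tfrac1n\mathcal A^*\mathcal AX,\qquad m=\langle X,Z\rangle .$$

By Lemma 6(a), $Zv=mu+u_\perp$ and $Z^\top u=mv+v_\perp$, where $u_\perp\perp u$ and $v_\perp\perp v$ have norm at most $\delta$. Testing $\frac1n\mathcal AK\mathcal A^*$, which has norm $\|H\|$, on the vector $\mathcal AX$ gives

$$m\|H\|\ge\langle Z,KZ\rangle\ge|W_2^\top Zv|^2+|W_1Z^\top u|^2\ge2(Zv)^\top M(Z^\top u)\ge2\|M\|(m^2-\delta^2).$$

Since $\|E\|=O(\delta)$, the vectors $u$ and $v$ lie within $O(\delta)$ of the span of the first $r$ coordinates. So $X=X_0+X_1$, where $X_0$ is the upper-left block of $X$, and $X_1$ has rank at most two and norm $O(\delta)$. On the fixed $r^2$-dimensional space of upper-left blocks, the quadratic form of $\frac1n\mathcal A^*\mathcal A-I$ is of order $n^{-1/2}=o(\delta)$ in probability. The terms involving $X_1$ are $O(\delta^2)$ by Lemma 6(a).

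Hence $m=1+o(\delta)$, and $\|M\|\le(1+o(\delta))s/2=\tau'+o(\beta\tau')$.

**Step 4: conclusion.** By (8), we can choose $\bar\tau=\tau'+o(\beta\tau')$ with $\bar\tau\ge\max\{\|M\|,\tau'\}$. The matrix $M_{\bar\tau}$ is the Frobenius projection of $M_\star$ on the convex set $\{\|X\|\le\bar\tau\}$. So every $X$ in that set satisfies

$$\|X-M_{\bar\tau}\|_F^2\le\|X-M_\star\|_F^2-\|M_{\bar\tau}-M_\star\|_F^2 .$$

We also have $\|M_{\bar\tau}-M_\star\|_F\ge(1-\varepsilon-o(1))\beta\tau'$. Taking $X=M$ and $X=M_\tau$, and using (8), we get

$$\|M-M_\tau\|_F\le2\sqrt{2\varepsilon+o(1)}\;\frac{\beta\tau}{1-\varepsilon}.$$

Since $\varepsilon$ is arbitrary, (2) follows.

In Theorem 2, the upper bound on $\lambda_B^{\min}$ follows from (6). For the lower bound, (2) and Lemma 6(b) give $\|M\|_*\ge(1-o(1))\tau(Bd^{-2/L})^{1/\alpha}$. Now apply Lemmas 8(b) and 4(c). ∎

### A.6 Proof of Theorem 1(a)

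Write $\theta=(U,V)$ with $U=W_2$ and $V=W_1^\top$. The gradient $g_i(\theta)=(A_iV,A_i^\top U)$ is linear in $\theta$, and Lemma 6(c) gives

$$|g_i(\theta)|^2\le9d\,|\theta|^2 .\tag{9}$$

Let $\theta$ be $B$-flattest. We split it into a part close to an exact factorization of $M_\star$ and a remainder. We then show that a non-zero remainder strictly increases $\lambda_B$.

**Step 1: $\theta$ has nearly minimal norm.** Let $f(s)=2\sum_j\sigma_j/(s-\sigma_j)$, and define $s_0>\sigma_1$ by $f(s_0)=B/d$. Since $f(2\sigma_1)=B_c/d$, we have $s_0\ge(2+c)\sigma_1$ and $s_0\asymp d/B$.

Fix $\varepsilon>0$. Let $\bar K$ be the kernel of a balanced factorization of $M_\star$, and let $s=(1+\varepsilon)s_0$. By (1), $\|R\|=O(B/d)$ and $\operatorname{Tr}R\le B/(1+\varepsilon)+O(B/d)$. Lemma 7 applies with $F=0$. Since $\varepsilon$ is arbitrary, $\lambda_B^{\min}\le(1+o(1))s_0$.

Lemmas 4(c), 8(b) and 6(b) now give $|\theta|=O(1)$ and $\|E\|_F=o(1)$. Apply (4) with $s=(1+1/d)\lambda_B^{\min}/(1-\delta)$, which is at least $2\sigma_1-o(1)$ by Lemma 8(a). We obtain

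$$\frac{|\theta|^2-2\sum_{j\le r}\sigma_j(M)}s+(1-o(1))f(s)\le(1+o(1))f(s_0).$$

The first term is non-negative and $sf(s)$ is decreasing, so $s\ge(1-o(1))s_0$. Hence $s=(1+o(1))s_0$, and the first term is $o(f(s_0))=o(1/s)$. In summary,

$$\lambda_B^{\min}=(1+o(1))s_0,\qquad|\theta|^2=2\|M_\star\|_*+o(1).\tag{10}$$

**Step 2: splitting the network.** Write $-E=U_EV_E^\top$ with $\|U_E\|=\|V_E\|=\|E\|^{1/2}$. Then $M_\star=[U,U_E][V,V_E]^\top$. Lemma 5(a) gives matrices $\Omega_1,\Omega_2$ with $\Omega_1^\top\Omega_1+\Omega_2^\top\Omega_2=I_r$ such that

$$\theta_\circ=(U_\circ,V_\circ)=(U\Omega_1+U_E\Omega_2,\ V\Omega_1+V_E\Omega_2)$$

satisfies $U_\circ V_\circ^\top=M_\star$. Put $\Pi=(I-\Omega_1\Omega_1^\top)^{1/2}$, and define

$$\theta'=(U\Omega_1,V\Omega_1),\qquad\theta''=(U\Pi,V\Pi),\qquad t=|\theta''|^2,\qquad\zeta=|\theta'-\theta_\circ| .$$

The kernel of $\theta$ is the sum of the kernels of $\theta'$ and $\theta''$. By Lemma 4(b), we may compute $\lambda_B(\theta)$ from the concatenated gradients $(g_i',g_i'')$ of these two networks.

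The product of $\theta'$ has rank at most $r$. It differs from $M$ by $U\Pi^2V^\top$, whose nuclear norm is at most $t/2$. So $\nu(M)\le t/2$, and Lemma 6(b) gives

$$\|E\|_F\le C\delta t .\tag{11}$$

It therefore suffices to prove that $t=0$.

We have $\sigma_r(U_\circ)\ge\sigma_r/\|V_\circ\|\ge c$. Since $\|U_E\|=o(1)$, also $\sigma_r(U\Omega_1)\ge c$. Moreover, $\Pi^2\succeq\Omega_1(I-\Omega_1^\top\Omega_1)\Omega_1^\top=\Omega_1\Omega_2^\top\Omega_2\Omega_1^\top$. Hence $t\ge\|U\Omega_1\Omega_2^\top\|_F^2\ge c\|\Omega_2\|_F^2$. Together with (11), this gives

$$\zeta\le\sqrt{2\|E\|}\,\|\Omega_2\|_F\le C\sqrt\delta\;t .\tag{12}$$

In particular, $\zeta=o(1)$.

**Step 3: the critical test matrix at $\theta_\circ$.** Let $g_i^\circ$, $H_\circ$, $J_\circ$ and $s_\circ=\lambda_B(\theta_\circ)$ refer to $\theta_\circ$. By (10) and (12), $|\theta_\circ|^2\le2\|M_\star\|_*+o(1)$.

The factors $U_\circ$ and $V_\circ$ have $r$ columns and vanish outside their first $r$ rows, so they lie in a fixed compact set. Any limit point is a factorization of $M_\star$ of minimal norm. Such factorizations are balanced (Ding et al., 2024, Section 2). So the squared singular values of both factors tend to $\sigma_1,\dots,\sigma_r$. By (1) and Lemma 6(a), the non-zero eigenvalues of $H_\circ$ lie in $[\sigma_r-o(1),\,2\sigma_1+o(1)]$.

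After padding with zeros, $\theta_\circ$ is an interpolant, so $s_\circ\ge\lambda_B^{\min}$. With (9), (10) and Lemma 4(c), this yields

$$s_\circ\asymp d/B\asymp qd,\qquad s_\circ-\|H_\circ\|\ge c\,s_\circ .\tag{13}$$

Let $\Sigma\succeq0$ be the maximizer from Lemma 4(a) for $\theta_\circ$, normalized by $\operatorname{Tr}(H_\circ\Sigma^2)=1$. It is supported on the range of $H_\circ$, so $\|\Sigma\|_F=O(1)$. Let $X^\circ=(g_i^{\circ\top}\Sigma g_j^\circ)_{i,j}$, so that $Q(X^\circ)=s_\circ$. By (3) and (13),

$$\frac1n\sum_i(X_{ii}^\circ)^2\ge\frac{s_\circ-\|H_\circ\|}q\ge cd .$$

We have $X^\circ_{ii}=\langle a_i,Ya_i\rangle$, where $Y=J_\circ\Sigma J_\circ^*\succeq0$ acts on $\mathbb T$ and $\|Y\|_F=O(1)$. Lemma 6(e) therefore gives

$$\frac1n\sum_i(X^\circ_{ii}-\operatorname{Tr}Y)^2=o(d),\qquad\operatorname{Tr}Y\ge c\sqrt d .\tag{14}$$

**Step 4: passing from $\theta_\circ$ to $\theta'$.** Let $\Delta_i=g_i'-g_i^\circ=g_i(\theta'-\theta_\circ)$. By (9), $|\Delta_i|^2\le9d\zeta^2$. The network $\theta'-\theta_\circ$ has width $r$, so Lemma 6(a) gives $\|\frac1n\sum_i\Delta_i\Delta_i^\top\|\le2\zeta^2$. Since $\|\Sigma\|_F=O(1)$, it follows that

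$$\frac1n\sum_i|\Sigma g_i'|^2\le1+C\zeta .\tag{15}$$

Let $X'=(g_i'^\top\Sigma g_j')_{i,j}$. Then $X'_{ij}-X^\circ_{ij}=\Delta_i^\top\Sigma g_j'+g_i^{\circ\top}\Sigma\Delta_j$. The two bounds on $\Delta_i$ give

$$n^{-2}\|X'-X^\circ\|_F^2\le C\zeta^2,\qquad\frac1n\sum_i(X'_{ii}-X^\circ_{ii})^2\le Cd\zeta^2 .$$

Thus (14) also holds for $X'$. By (13), $Q(X'-X^\circ)\le Cs_\circ\zeta^2$. Since $\sqrt Q$ is a norm, $Q(X')\ge s_\circ(1-C\zeta)$.

**Step 5: the remainder costs stability.** By (9) and Lemma 8(b), $\max_i|g_i''|^2\le9dt$ and $\frac1n\sum_i|g_i''|^2\ge(1-\delta)dt$. Using (14) for $X'$, we get

$$\frac1n\sum_iX'_{ii}|g_i''|^2\ge(1-\delta)\,dt\operatorname{Tr}Y-o(\sqrt d)\cdot9dt\ge c\,d^{3/2}t .$$

Test the concatenated gradients with $\Sigma\oplus\gamma I$, where $\gamma>0$. The resulting matrix is $X'+X''$, where $X''$ is $\gamma$ times the Gram matrix of the $g_i''$. Both summands are positive semidefinite, so $\langle X',X''\rangle\ge0$. Together with (13), this gives a constant $c_1>0$ such that

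$$Q(X'+X'')\ge Q(X')+\frac{2q\gamma}n\sum_iX'_{ii}|g_i''|^2\ge s_\circ\big(1-C\zeta+c_1\gamma\sqrt d\,t\big).$$

By (15), the corresponding trace in Lemma 4(a) is at most $1+C\zeta+9\gamma^2dt$. Choose $\gamma=c_1/(18\sqrt d)$ and use (12) to obtain

$$\lambda_B(\theta)\ge s_\circ\,\frac{1+(c_1^2/18-C\sqrt\delta)\,t}{1+(c_1^2/36+C\sqrt\delta)\,t}.$$

If $t>0$ and $d$ is large, the right side exceeds $s_\circ=\lambda_B(\theta_\circ)$. This contradicts the minimality of $\theta$. Hence $t=0$, and (11) gives $M=M_\star$. ∎
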